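# On the diffusion limit of Gibbs samplers for Dirichlet process mixtures with categorical data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Pólya urn Gibbs sampler of a Dirichlet process prior converges to the neutral diffusion model. We find the limit when the target is a posterior. Consider a Dirichlet process mixture with compact parameter space, continuous kernel and finitely many outcomes. For Lebesgue almost every distribution in the model and almost every sample from it, the sampler, given a warm start and run on a scale of $n^2$ updates, converges to a reversible diffusion on the identified set of mixing measures. The generator is explicit. The conditional sampler has the same limit, with one sweep counting as $n$ updates. In the same setting, if the mixing measure is not identifiable, the total variation mixing time from warm starts is of exact order $n^2$ updates. For a nonatomic base measure this also holds for the collapsed sampler on partitions.

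**Keywords and phrases:** Dirichlet process mixture, Gibbs sampler, Fleming–Viot process, partial identification, Dirichlet form, mixing time.

**Contents**

1. Introduction
2. The Dirichlet process conditioned on the identified set
3. A constrained neutral diffusion model
4. Convergence of the Gibbs samplers
5. Time to equilibrium

Appendix: Background on approximation and variance inequalities

## 1. Introduction

Markov chains driven by the Pólya urn are used for posterior computation in Bayesian nonparametrics, and they appear as Moran models in population genetics. The genetic reading gives a precise account of their behaviour for large samples, but mainly when there are no data. This paper obtains such an account in the presence of informative data.

Let $E$ be a compact metric space and $\mathcal P(E)$ the space of its probability measures, with the weak topology. Write $\mu(g)=\int g\,d\mu$. Let $\mathscr D$ be the law of the Dirichlet process of Ferguson [13] with parameter $\alpha=\theta P_0$, where $\theta>0$ and $P_0$ has full support. Let $k=(k_1,\dots,k_d)$ be a continuous map from $E$ to the probability vectors on $\{1,\dots,d\}$, with no $k_y$ identically zero. The Dirichlet process mixture (Antoniak [1]) is

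$$
P\sim\mathscr D,\qquad X_i\mid P\overset{\rm iid}{\sim}P,\qquad \Pr(Y_i=y\mid P,X)=k_y(X_i),\tag{1.1}
$$

with the $Y_i$ conditionally independent. Examples are the binomial mixtures of Berry and Christensen [4] and the latent class models of Dunson and Xing [9].

Given data $y_1,\dots,y_n$, let $\pi_n$ be the posterior of $X=(X_1,\dots,X_n)$. We study two chains with this invariant law. The *Pólya urn sampler* (Escobar [10], here with random scan) picks $i$ uniformly and redraws $X_i$ from the law proportional to

$$
k_{y_i}(x)\Big(\alpha+\sum_{j\ne i}\delta_{X_j}\Big)(dx).\tag{1.2}
$$

The *conditional sampler* (see Doss [8]) draws $P$ from the Dirichlet process with parameter $\alpha+\sum_j\delta_{X_j}$. It then redraws all the $X_i$ independently, from the laws proportional to $k_{y_i}(x)P(dx)$.

Favaro, Ruggiero and Walker [12] considered (1.2) without the factor $k_{y_i}$. They showed that the associated random measure converges, on a scale of $n^2$ updates, to the neutral diffusion model, for which see Ethier and Kurtz [11]. Ruggiero and Walker [27] obtained weak selection from a weighted urn, and Lember and Watkins [20] also treat a weight in the Gibbs update as a fitness. More recently, Ascolani, Manildo and Zanella [2] derived a Wright–Fisher limit for the marginal sampler of a finite mixture, with the prior as target. Results with informative data include the diffusion limit of Kamatani [16] for a simple parametric mixture, and the warm-start bounds of Ascolani and Zanella [3] for regular parametric hierarchies. We know of no earlier diffusion limit for (1.2) with an informative likelihood.

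The data determine only the vector $q(P)=P(k)$. If they are drawn from $p$, the posterior of $P$ collapses onto the identified set

$$
\mathcal I_p=\{\mu\in\mathcal P(E):q(\mu)=p\},
$$

which is typically infinite dimensional and of prior probability zero. We show that both samplers converge to a diffusion on $\mathcal I_p$.

To describe it, let $\mathcal M$ be the convex hull of $k(E)$ and $\mathcal M^\circ$ its relative interior. Let $V$ be the linear space parallel to the affine hull of $\mathcal M$, and put $r=\dim V$. Lebesgue measure on $\mathcal M$ is $r$-dimensional. Regard $\Sigma(\mu)=\operatorname{Cov}_\mu(k)$ as an operator on $V$, and put $s(\mu)=\det\Sigma(\mu)$. When $s(\mu)>0$, define

$$
\begin{aligned}
\beta_\mu g&=\Sigma(\mu)^{-1}\operatorname{Cov}_\mu(k,g),\\
R_\mu g&=g-\mu(g)-\beta_\mu g\cdot(k-q(\mu)),\\
\ell_\mu&=(k-q(\mu))\cdot\Sigma(\mu)^{-1}(k-q(\mu)).
\end{aligned}
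$$

These are the slope, the residual and the leverage in the regression of $g$ on $k$ under $\mu$. For smooth $F(\mu)=\varphi(\mu(g_1),\dots,\mu(g_m))$ vanishing near $\{s=0\}$, the limiting generator is

$$
\mathbb AF(\mu)=\frac12\sum_{i,j}\partial_{ij}\varphi\;\mu(R_\mu g_i\,R_\mu g_j)
+\frac12\sum_i\partial_i\varphi\,\big[\alpha(R_\mu g_i)-\mu(\ell_\mu R_\mu g_i)\big].\tag{1.3}
$$

For $r=0$ this is the neutral diffusion model, and from now on we assume $r\ge1$. The data remove from resampling and mutation the components that would change $q$. They also create a selection against types of high leverage.

The convergence is Theorem 4.3. It holds for every $\theta>0$, almost every $p\in\mathcal M$ and almost every sample from $p$. Theorem 5.3 gives the exact order of the mixing time when the mixing measure is not identifiable. Both results concern *warm starts*, that is, initial laws bounded by a fixed multiple of $\pi_n$. We make no claim about arbitrary starting points or spectral gaps. The limit is identified by its Dirichlet form, and we do not claim uniqueness for the martingale problem of (1.3).

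Several ideas come from earlier work. Convergence of a posterior to the conditional prior on an identified set is familiar from Moon and Schorfheide [23]. Kitamura and Otsu [18] impose moment conditions on a Dirichlet process by exponential tilting. Finite-dimensional diffusions confined to a manifold arise in Katzenberger [17] and, for Metropolis algorithms, in Beskos et al. [5]. Our form is a constrained version of that of Overbeck, Röckner and Schmuland [26], and the variational method of convergence is that of Mosco [24] and Kuwae and Shioya [19]. Our use of the Cramér–Rao inequality resembles that of Brown and Gajek [7].

Section 2 represents the limiting posterior, and Section 3 constructs the diffusion. Sections 4 and 5 treat convergence and mixing. The Appendix states the standard tools that we use.

## 2. The Dirichlet process conditioned on the identified set

For $h\in C(E)$ put

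$$
\mu^h=\frac{e^h\mu}{\mu(e^h)},\qquad J_h(\mu)=e^{\alpha(h)}\mu(e^h)^{-\theta}.
$$

We start from the quasi-invariance of the Dirichlet process. See Handa [15] and Tsilevich, Vershik and Yor [31].

**Lemma 2.1.** *For $h\in C(E)$ and measurable $F\ge0$,*

$$
\int F(\mu^h)J_h(\mu)\,\mathscr D(d\mu)=\int F\,d\mathscr D .
$$

*Equivalently, the image of $\mathscr D$ under $\mu\mapsto\mu^h$ is $J_{-h}\mathscr D$.*

For $\lambda\in V$ we write $\mu^\lambda$ and $J_\lambda$ when $h=\lambda\cdot k$. The function $\lambda\mapsto\log\mu(e^{\lambda\cdot(k-z)})$ has gradient $q(\mu^\lambda)-z$ and Hessian $\Sigma(\mu^\lambda)$, for $z\in\mathcal M$. Hence, if $s(\mu)>0$, at most one $\lambda$ satisfies $q(\mu^\lambda)=z$. When it exists we set

$$
T_z\mu=\mu^\lambda,\qquad \rho(\mu,z)=J_\lambda(\mu)\frac{s(\mu)}{s(\mu^\lambda)} .
$$

Since $\operatorname{tr}\Sigma\le1$, all eigenvalues of $\Sigma(\mu)$ lie in $[s(\mu),1]$.

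**Lemma 2.2.** *(a) Given finitely many points $z\in\mathcal M^\circ$, there are $b>0$ and a finite Borel partition $(A_i)$ of $E$, with all $\alpha(A_i)>0$, such that for each of these points*

$$
\mu(e^{\lambda\cdot(k-z)})\ge e^{b|\lambda|}\min_i\mu(\bar A_i),\qquad \mu\in\mathcal P(E),\ \lambda\in V.\tag{2.1}
$$

*(b) If $\mu$ has full support, then $\lambda\mapsto q(\mu^\lambda)$ is a diffeomorphism from $V$ onto $\mathcal M^\circ$, with Jacobian $s(\mu^\lambda)$.*

*(c) Fix $\varepsilon>0$. If $s(\mu)\ge\varepsilon$ and $|z-q(\mu)|<\varepsilon/20$, then $T_z\mu$ exists. As $|z-q(\mu)|\to0$, uniformly on $\{s\ge\varepsilon\}$,*

$$
\Big\|\frac{dT_z\mu}{d\mu}-1\Big\|_\infty\to0,\qquad \frac{s(T_z\mu)}{s(\mu)}\to1,\qquad\rho(\mu,z)\to1 .
$$

*Proof.* Choose $b$ so that $\mathcal M$ contains the relative balls of radius $2b$ around the given points. Then $\max_x v\cdot(k(x)-z)\ge2b$ for every unit vector $v\in V$. Take the Voronoi partition of a finite net so fine that $k$ oscillates by at most $b$ on each cell. Every cell contains a ball, and so has positive mass. Moreover $v\cdot(k-z)\ge b$ on the closure of some cell. This proves (a).

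If $\mu$ has full support, then $s(\mu^\lambda)>0$ and $q(\mu^\lambda)\in\mathcal M^\circ$ for all $\lambda$. By (a), the strictly convex function $\log\mu(e^{\lambda\cdot(k-z)})$ attains its minimum for every $z\in\mathcal M^\circ$. This proves (b).

In (c), the Hessian of that function is at least $e^{-2}\varepsilon$ on $\{|\lambda|\le1\}$, and its gradient at zero is $q(\mu)-z$. It therefore has a minimizer with $|\lambda|\le20|z-q(\mu)|/\varepsilon$, and the three limits follow. $\square$

Let $p_0=P_0(k)\in\mathcal M^\circ$, so that $J_\lambda(\mu)=\mu(e^{\lambda\cdot(k-p_0)})^{-\theta}$. For $\mu$ of full support, which is the case $\mathscr D$-almost surely, (2.1) shows that

$$
N(\mu)=\int_VJ_\lambda(\mu)\,d\lambda\qquad\text{and}\qquad w(\mu)=\frac1{N(\mu)s(\mu)}
$$

are positive and finite. The next result expresses conditioning on $q$ as tilting followed by reweighting.

**Theorem 2.3.** *For measurable $F\ge0$,*

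$$
\int F\,d\mathscr D=\int_{\mathcal M^\circ}\int (Fw)(T_z\mu)\,\mathscr D(d\mu)\,dz.\tag{2.2}
$$

*Thus $q(P)$ has the strictly positive density $f(z)=\int w(T_z\mu)\mathscr D(d\mu)$ on $\mathcal M^\circ$. The probability measures*

$$
\Pi_z(F)=\frac1{f(z)}\int(Fw)(T_z\mu)\,\mathscr D(d\mu),\tag{2.3}
$$

*defined when $f(z)<\infty$, form a conditional distribution of $P$ given $q(P)=z$.*

*Proof.* From $J_{\lambda+\lambda'}(\mu)=J_\lambda(\mu)J_{\lambda'}(\mu^\lambda)$ we get $N(\mu^\lambda)=N(\mu)/J_\lambda(\mu)$. By Lemma 2.1,

$$
\int_V\int\frac{F(\mu^\lambda)}{N(\mu^\lambda)}\,\mathscr D(d\mu)\,d\lambda
=\int\frac{F(\mu)}{N(\mu)}\int_VJ_{-\lambda}(\mu)\,d\lambda\,\mathscr D(d\mu)=\int F\,d\mathscr D .
$$

On the left, substitute $z=q(\mu^\lambda)$ and use Lemma 2.2(b). $\square$

Note that $\rho(\mu,z)=w(T_z\mu)/w(\mu)$ and $T_zT_p=T_z$. So for any fixed $p$ with $f(p)<\infty$, (2.2) becomes

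$$
\int F\,d\mathscr D=f(p)\int_{\mathcal M^\circ}\int F(T_z\mu)\,\rho(\mu,z)\,\Pi_p(d\mu)\,dz.\tag{2.4}
$$

We now introduce the data. Let $n_y$ be the number of occurrences of $y$ among $y_1,\dots,y_n$, and let $\hat p_n=(n_y/n)_y$. Let $\gamma_n$ be the probability measure on $\mathcal M^\circ$ with density proportional to $\prod_yz_y^{n_y}$.

**Definition 2.4.** A point $p\in\mathcal M^\circ$ and a data sequence form a *regular pair* if:

- (R1) $\hat p_n\to p$ and $\gamma_n(f)\to f(p)<\infty$;
- (R2) for $\xi_1,\dots,\xi_r$ independent with law $P_0$, the affine hull of $k(\xi_1),\dots,k(\xi_r)$ almost surely misses $p$.

Write $\mathbb P_n$ for the joint posterior of $(P,X)$ and $\mathbb E_n$ for its expectation. Under $\mathbb P_n$, given $P=\mu$, the $X_i$ are independent with laws $\mu_{y_i}$, where $\mu_y=k_y\mu/q_y(\mu)$. Put

$$
Z_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad W=T_pP.
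$$

**Proposition 2.5.** *For Lebesgue almost every $p\in\mathcal M$, almost every i.i.d. sequence from $p$ forms a regular pair with $p$. For every regular pair:*

*(a) $\gamma_n\Rightarrow\delta_p$, and the law of $(W,q(P))$ under $\mathbb P_n$ is $b_n\rho\cdot(\Pi_p\otimes\gamma_n)$, with constants $b_n\to1$;*

*(b) the total variation distance between this law and $\Pi_p\otimes\gamma_n$ tends to zero;*

*(c) $\|P-W\|_{TV}\to0$ and $Z_n(g)-W(g)\to0$ in $\mathbb P_n$-probability, for every $g\in C(E)$.*

*Proof.* Suppose first only that $p\in\mathcal M^\circ$, $f(p)<\infty$ and $\hat p_n\to p$. All $p_y$ are positive. The density of $\gamma_n$ is proportional to $\exp\{-n\,\mathrm{KL}(\hat p_n\,|\,z)\}$, so $\gamma_n\Rightarrow\delta_p$ by Pinsker's inequality. By (2.4), the law of $(W,q(P))$ has the stated form with $b_n=f(p)/\gamma_n(f)$. By Lemma 2.2(c), $\rho\to1$ in $\Pi_p\otimes\gamma_n$-probability. In particular $\limsup b_n\le1$.

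For a regular pair $b_n\to1$, which gives (a). Then $\int(1-b_n\rho)_+\,d(\Pi_p\otimes\gamma_n)\to0$, which is (b). Since $P=T_{q(P)}W$, Lemma 2.2(c) gives the first limit in (c). Given $P$, the variable $Z_n(g)$ has variance $O(1/n)$ and mean $\bar P(g)$, where $\bar P=\sum_y\hat p_{n,y}P_y$. As $\|\bar P-P\|_{TV}\le\sum_y|\hat p_{n,y}-q_y(P)|$, the second limit follows.

It remains to prove the first assertion. Condition (R2) holds for almost every $p$ by Fubini's theorem, and $f$ is finite almost everywhere. In the model (1.1), $q(P)$ is a function of the infinite data sequence, and the data are independent of $P$ given $q(P)$. Martingale convergence therefore gives $\mathbb P_n(P\in B)\to\Pi_{q(P)}(B)$ almost surely, for each Borel set $B$.

Apply this to the sets $\{s\ge1/j,\ q\in U\}$, with $U$ in a countable base. Since $f>0$, for almost every $p$ and almost every sample from $p$,

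$$
\mathbb P_n\big(s(P)\ge1/j,\ q(P)\in U\big)\to\Pi_p(s\ge1/j)\qquad\text{for all } j\text{ and all basic }U\ni p.
$$

Fix $\eta>0$. If $U$ is small, then on the event on the left we have $\rho(W,q(P))=1/\rho(P,p)\le1+\eta$. Hence $\Pi_p(s\ge1/j)\le(1+\eta)\liminf b_n$. Letting $\eta\to0$ and $j\to\infty$ gives $b_n\to1$, and so (R1) holds. $\square$

Some values of $p$ must be excluded. Take $E=\{0,\frac12,1\}$, $k(x)=(x,1-x)$ and $p=(\frac12,\frac12)$. The identified set is the segment $\mu\{0\}=\mu\{1\}=t$. Near $t=0$ the prior density on it behaves like $t^{\alpha\{0\}+\alpha\{1\}-2}$, which need not be integrable.

**From now on a regular pair is fixed.**

## 3. A constrained neutral diffusion model

Let $\mathcal C$ be the algebra of functions $F(\mu)=\varphi(\mu(g_1),\dots,\mu(g_m))$ with $\varphi$ smooth and $g_i\in C(E)$. Let $\mathcal C_0$ consist of those that vanish on $\{s<\varepsilon\}$ for some $\varepsilon>0$.

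A continuous function $F$ on an open subset of $\mathcal P(E)$ is called $C^1$ if there is a jointly continuous $\nabla F(\mu,x)$ with

$$
\frac d{dt}F(\mu_t)=(\nu-\mu)\big(\nabla F(\mu_t,\cdot)\big)
$$

along all segments $\mu_t=\mu+t(\nu-\mu)$ in the set. For $F\in\mathcal C$ we may take $\nabla F=\sum_i\partial_i\varphi\,g_i$. Define

$$
\Gamma(F)(\mu)=\operatorname{Var}_\mu(\nabla F),\qquad
\Gamma_k(F)(\mu)=\mu\big((R_\mu\nabla F)^2\big),\qquad
\mathcal E(F)=\frac12\int\Gamma_k(F)\,d\Pi_p .
$$

Clearly $\Gamma_k\le\Gamma$.

By the implicit function theorem, the domain of $T_z$ is open, and composition with $T_z$ preserves the $C^1$ property. With $\nu=T_z\mu$, differentiation of the equation $\mu((k-z)e^{\lambda\cdot k})=0$ gives

$$
\nabla(F\circ T_z)(\mu)=\frac{d\nu}{d\mu}\,R_\nu\nabla F(\nu),\qquad \nabla_zF(T_z\mu)=\beta_\nu\nabla F(\nu).
$$

Consequently

$$
\Gamma(F\circ T_z)(\mu)\le\Big\|\frac{d\nu}{d\mu}\Big\|_\infty\Gamma_k(F)(\nu),\qquad
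|\nabla_zF(T_z\mu)|^2\le\frac{\Gamma(F)(\nu)}{s(\nu)}.\tag{3.1}
$$

**Proposition 3.1.** *The form $(\mathcal E,\mathcal C)$ is closable in $L^2(\Pi_p)$. Its closure $(\mathcal E,D(\mathcal E))$ is a conservative regular Dirichlet form on the support of $\Pi_p$. Its generator $\mathbb A$ is given on $\mathcal C_0$ by (1.3).*

*Proof.* Differentiating Lemma 2.1 with $h=tg$ at $t=0$ gives, for $F\in\mathcal C$ and $g\in C(E)$,

$$
\int\big[\operatorname{Cov}_\mu(\nabla F,g)+F\,(\alpha(g)-\theta\mu(g))\big]\,\mathscr D(d\mu)=0.\tag{3.2}
$$

Let $F\in\mathcal C_0$, let $(e_j)$ be an orthonormal basis of $V$, and put $\beta_j(\mu)=e_j\cdot\beta_\mu g$. The gradient of $\mu\mapsto\beta_\mu g$ is $\Sigma^{-1}(k-q)R_\mu g$, so

$$
\sum_j\operatorname{Cov}_\mu(\nabla\beta_j,e_j\cdot k)=\mu(\ell_\mu R_\mu g).
$$

Subtract from (3.2) the same identity for each of the pairs $(F\beta_j,e_j\cdot k)$. We obtain $\int\Phi\,d\mathscr D=0$, where

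$$
\Phi(\mu)=\mu(\nabla F\,R_\mu g)+F(\mu)\big[\alpha(R_\mu g)-\mu(\ell_\mu R_\mu g)\big].
$$

Since $\mu(kR_\mu g)=0$, replacing $F$ by $\psi(q)F$ shows that $\int\psi(q)\Phi\,d\mathscr D=0$ for every smooth $\psi$.

The function $\Phi$ is continuous and vanishes where $s$ is small. For $\mu\in\mathcal I_p$ we have $\rho(\mu,z)=1/\rho(T_z\mu,p)$. Hence, by Lemma 2.2(c), $\Phi(T_z\mu)\rho(\mu,z)\to\Phi(\mu)$ boundedly as $z\to p$. Letting $\psi$ concentrate at $p$ in (2.4) yields

$$
\int\Big(\mu(\nabla F\,R_\mu g)+F\big[\alpha(R_\mu g)-\mu(\ell_\mu R_\mu g)\big]\Big)\,\Pi_p(d\mu)=0,\qquad F\in\mathcal C_0.\tag{3.3}
$$

Suppose that $F_j\in\mathcal C$ tends to zero in $L^2(\Pi_p)$ and that $R_\mu\nabla F_j\to v$ in $L^2(\Pi_p(d\mu)\mu(dx))$. Apply (3.3) to $F_jG$ with $G\in\mathcal C_0$. In the limit, $\int G\,\mu(vR_\mu g)\,d\Pi_p=0$. Now $\mathcal C_0$ is dense in $L^2(\Pi_p)$ and $R_\mu v=v$. Letting $g$ range over a countable dense set gives $v=0$. So the form is well defined and closable.

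The chain rule gives the Markov property, the Stone–Weierstrass theorem gives regularity, and $\mathcal E(1)=0$. Finally, let $F\in\mathcal C_0$ and $G\in\mathcal C$. After including a smooth cutoff of $s$ in $\varphi$, we may assume that each $\partial_i\varphi$ defines an element of $\mathcal C_0$. Summing (3.3) over the pairs $(G\partial_i\varphi,g_i)$ gives $\mathcal E(F,G)=-\int G\,\mathbb AF\,d\Pi_p$. $\square$

We call the associated $\Pi_p$-reversible Hunt process $S(\cdot)$ the *constrained neutral diffusion*. Continuity of its paths is part of Theorem 4.3. By (A1) of the Appendix, every $C^1$ function on $\mathcal P(E)$ belongs to $D(\mathcal E)$, with the same formula for its energy.

The coefficients in (1.3) are singular on $\{s=0\}$, and Lemma 2.2(c) gives no uniform control near this set. The next lemma removes it. We build a nondegenerate simplex from a sample, one vertex at a time, and use the constraint $q(\mu)=p$ to bound the wait for each new vertex.

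**Lemma 3.2.** *There are $\chi_j\in\mathcal C_0$ with $0\le\chi_j\le1$, $\chi_j\to1$ in $L^2(\Pi_p)$ and $\mathcal E(\chi_j)\to0$. Consequently $\mathcal C_0$ is dense in $D(\mathcal E)$.*

*Proof.* Let $\mu\sim\Pi_p$ and, given $\mu$, let $\xi_1,\xi_2,\dots$ be i.i.d. from $\mu$. Denote the joint law by $\mathbb Q$.

Let $u$ be a finite sum of products of continuous functions of the $m$ coordinates of $E^m$, and put $F_u(\mu)=\mu^m(u)$. Differentiation along $\mu^{th}$ gives

$$
\operatorname{Cov}_\mu(\nabla F_u,h)=\operatorname{Cov}_{\mu^m}\Big(u,\sum_{i\le m}h(x_i)\Big),
$$

so $\Gamma(F_u)\le m\,\mu^m(u^2)$. Approximate an indicator by such $u$ in $L^2(\mathbb Q)$. It follows that for any event $B$ determined by $\xi_1,\dots,\xi_m$,

$$
\mathbb Q(B\mid\mu)\in D(\mathcal E),\qquad\mathcal E\big(\mathbb Q(B\mid\mu)\big)\le m\,\mathbb Q(B).\tag{3.4}
$$

Put $v_i=k(\xi_i)$. Call a set of at most $r$ points *$\eta$-good* if it is affinely independent and its affine hull is at distance at least $\eta$ from $p$. Call a set of $r+1$ points $\eta$-good if it spans a simplex of volume at least $\eta$.

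The atoms of a Dirichlet process are located at an i.i.d. sequence from $P_0$ (Sethuraman [28]), and tilting does not move them. So by (2.3) and (R2), almost surely every affinely independent subset of $\{v_i\}$ is $\eta$-good for some $\eta>0$.

Fix $\delta>0$. We choose $1=m_0<\dots<m_r$ and $\eta_0,\dots,\eta_r\in(0,1)$ as follows. Let $B_j$ be the event that $v_1,\dots,v_{m_j}$ contain an $\eta_j$-good set of $j+1$ points. Let $B_j'=(B_0\cap\dots\cap B_{j-1})\setminus B_j$. We require

$$
m_j\,\mathbb Q(B_j')\le\delta,\qquad 0\le j\le r.\tag{3.5}
$$

For $j=0$ it suffices to take $\eta_0$ small. Suppose the choices up to $j-1$ have been made. On $B_{j-1}$, let $A$ be the affine hull of the first good set of $j$ points. Since $q(\mu)=p$,

$$
\eta_{j-1}\le\operatorname{dist}(p,A)\le\int\operatorname{dist}(k,A)\,d\mu\le2\,\mu(k\notin A).
$$

So the probability that the next $m_j-m_{j-1}$ points all lie in $A$ is at most $(1-\eta_{j-1}/2)^{m_j-m_{j-1}}$. Choose $m_j$ so that this is at most $\delta/(2m_j)$. Then choose $\eta_j$ so small that, outside an event of probability $\delta/(2m_j)$, every affinely independent set of $j+1$ points among the first $m_j$ is $\eta_j$-good. This gives (3.5).

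Let $F=\mathbb Q(B_0\cap\dots\cap B_r\mid\mu)=1-\sum_j\mathbb Q(B'_j\mid\mu)$. By (3.4) and (3.5),

$$
\|1-F\|_2^2\le(r+1)\delta,\qquad\mathcal E(F)\le(r+1)^2\delta .
$$

The mean squared volume of the simplex spanned by $v_1,\dots,v_{r+1}$, given $\mu$, is $(r+1)s(\mu)/r!$. By Markov's inequality, $F\le cs$ for some finite $c$. Thus $G=(2F-1)_+$ vanishes where $s$ is small, and $\|1-G\|_2^2+\mathcal E(G)=O(\delta)$.

Take $\zeta\in\mathcal C_0$ with $\zeta G=G$, and take $G_i\in\mathcal C$ tending to $G$ in $D(\mathcal E)$. Then $\zeta G_i\to G$ in $D(\mathcal E)$. Let $\psi:\mathbb R\to[0,1]$ be smooth, with $\psi(0)=0$, $\psi(1)=1$ and $|\psi'|\le2$. For large $i$, the function $\chi=\psi(\zeta G_i)\in\mathcal C_0$ satisfies $\|1-\chi\|_2^2+\mathcal E(\chi)=O(\delta)$. This proves the first assertion. The second follows because $\chi_jH\to H$ in $D(\mathcal E)$ for every $H\in\mathcal C$. $\square$

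In particular $\{s=0\}$ has capacity zero, so the stationary process never visits it (Fukushima, Oshima and Takeda [14], Theorem 4.2.1).

## 4. Convergence of the Gibbs samplers

Let $K_n$ be the transition operator of either sampler. Put $a_n=n^2/2$ for the Pólya urn sampler and $a_n=n/2$ for the conditional sampler. In both cases $a_n$ steps amount to $n^2/2$ updates of single coordinates.

The first operator is an average of orthogonal projections. The second is $u\mapsto\mathbb E_n[\mathbb E_n[u\mid P]\mid X]$. So both are self-adjoint on $L^2(\pi_n)$ with spectrum in $[0,1]$. Set $\mathcal E_n(u)=a_n\langle u,(I-K_n)u\rangle$. Then

$$
\frac n2\,\mathbb E_n\operatorname{Var}(u\mid P)\ \le\ \mathcal E_n(u)\ \le\ \frac n2\sum_{i=1}^n\mathbb E_n\operatorname{Var}(u\mid X_{-i}),\tag{4.1}
$$

where $X_{-i}$ omits the $i$th coordinate. Indeed, the left side is the form of the conditional sampler and the right side is that of the Pólya urn sampler. To compare them, apply (A2) conditionally on $P$ and use $\mathbb E_n\operatorname{Var}(u\mid P,X_{-i})\le\mathbb E_n\operatorname{Var}(u\mid X_{-i})$.

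The next two lemmas compare $\mathcal E_n$ with $\mathcal E$, one in each direction.

**Lemma 4.1.** *For every $G\in\mathcal C_0$ there is $\tilde G\in\mathcal C$, equal to $G$ on $\mathcal I_p$, such that $\limsup_n\mathcal E_n(\tilde G(Z_n))\le\mathcal E(G)$.*

*Proof.* Take

$$
\tilde G(\mu)=G(\mu)-\beta_\mu\nabla G(\mu)\cdot(q(\mu)-p),
$$

understood as zero where $s$ is small. On $\mathcal I_p$ we have $\Gamma(\tilde G)=\Gamma_k(G)$.

Let $Z_n^{-i}$ be the empirical measure of $X_{-i}$, so that $Z_n=Z_n^{-i}+(\delta_{X_i}-Z_n^{-i})/n$. Uniformly in $X$ and $i$,

$$
n\big(\tilde G(Z_n)-\tilde G(Z_n^{-i})\big)=\nabla\tilde G(Z_n,X_i)-Z_n\big(\nabla\tilde G(Z_n,\cdot)\big)+o(1).
$$

Bound each conditional variance on the right of (4.1) by the mean squared deviation from $\tilde G(Z_n^{-i})$. This gives

$$
\mathcal E_n(\tilde G(Z_n))\le\tfrac12\,\mathbb E_n\Gamma(\tilde G)(Z_n)+o(1).
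$$

The function $\Gamma(\tilde G)$ is continuous, and the law of $Z_n$ converges to $\Pi_p$ by Proposition 2.5. $\square$

**Lemma 4.2.** *Let $u_n:E^n\to[-1,1]$ be measurable, with $\sup_n\mathcal E_n(u_n)<\infty$. Then there are $G_n\in D(\mathcal E)$, with $|G_n|\le1$, such that*

$$
\mathbb E_n|u_n(X)-G_n(W)|^2\to0,\qquad\mathcal E(G_n)\le\mathcal E_n(u_n)+o(1).
$$

*The same holds along any subsequence.*

*Proof.* Each $\mathcal E_n$ is a bounded form. We may therefore assume that $u_n$ is a finite sum of products of continuous functions of one coordinate. Then

$$
F_n(\nu)=\int u_n\,d(\nu_{y_1}\otimes\dots\otimes\nu_{y_n})=\mathbb E_n[u_n\mid P=\nu]
$$

is $C^1$ where all $q_y(\nu)>0$, and $|F_n|\le1$. By (4.1),

$$
\mathbb E_n|u_n(X)-F_n(P)|^2=O(1/n).\tag{4.2}
$$

Let $h=\nabla F_n(\nu)-\nu(\nabla F_n(\nu))$, so that $\nu(h^2)=\Gamma(F_n)(\nu)$. Differentiating $F_n(\nu^{th})$ at $t=0$ gives

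$$
\Gamma(F_n)(\nu)=\operatorname{Cov}\Big(u_n,\sum_ih(X_i)\,\Big|\,P=\nu\Big).
$$

Since $\sum_yk_y=1$,

$$
\operatorname{Var}\Big(\sum_ih(X_i)\,\Big|\,P=\nu\Big)\le\sum_yn_y\frac{\nu(k_yh^2)}{q_y(\nu)}\le n\,\nu(h^2)\max_y\frac{\hat p_{n,y}}{q_y(\nu)} .
$$

The Cauchy–Schwarz inequality and (4.1) now yield

$$
\frac12\,\mathbb E_n\Big[\min_y\frac{q_y(P)}{\hat p_{n,y}}\;\Gamma(F_n)(P)\Big]\le\mathcal E_n(u_n).\tag{4.3}
$$

We next move this estimate to $\mathcal I_p$. Fix $\chi\in\mathcal C_0$ with $0\le\chi\le1$, vanishing on $\{s<2\varepsilon\}$, and put $O=\mathcal I_p\cap\{s\ge\varepsilon\}$. Choose balls $U_n\subset\mathcal M^\circ$ shrinking to $p$ with $\gamma_n(U_n)\to1$, and let $\gamma_n'=\gamma_n(\cdot\mid U_n)$.

By Proposition 2.5(a) and Lemma 2.2(c), the density of $(W,q(P))$ with respect to $\Pi_p\otimes\gamma_n'$ tends to one uniformly on $O\times U_n$. The minimum in (4.3) does so too. Hence

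$$
\frac12\int_O\int\Gamma(F_n)(T_z\mu)\,\gamma_n'(dz)\,\Pi_p(d\mu)\le\mathcal E_n(u_n)+o(1).\tag{4.4}
$$

Define

$$
\bar F_n(\mu)=\int F_n(T_z\mu)\,\gamma_n'(dz),\qquad G_n=\chi\bar F_n .
$$

For large $n$, the function $\bar F_n$ is $C^1$ on $\{s>\varepsilon/2,\ |q-p|<\delta\}$, for some $\delta>0$. After multiplication by a smooth cutoff in $q$, the function $G_n$ is therefore $C^1$ on $\mathcal P(E)$, and it is unchanged on $\mathcal I_p$. So $G_n\in D(\mathcal E)$. The first inequality in (3.1), Jensen's inequality and (4.4) give

$$
\mathcal E(G_n)^{1/2}\le\mathcal E_n(u_n)^{1/2}+\mathcal E(\chi)^{1/2}+o(1).\tag{4.5}
$$

The negative log density of $\gamma_n'$ has Hessian at least $\min_yn_y$ on the convex set $U_n$. By (A3), the second inequality in (3.1), and (4.4),

$$
\int_O\int|F_n(T_z\mu)-\bar F_n(\mu)|^2\,\gamma_n'(dz)\,\Pi_p(d\mu)=O(1/n).
$$

Together with (4.2) and Proposition 2.5(b), this shows that

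$$
\limsup_n\mathbb E_n|u_n(X)-G_n(W)|^2\le\|1-\chi\|_2^2.\tag{4.6}
$$

Finally, in (4.5) and (4.6), let $\chi$ run through the sequence of Lemma 3.2 sufficiently slowly as $n\to\infty$. $\square$

Let $Z_n(j)$ denote the empirical measure after $j$ steps. We can now state the main result. By Proposition 2.5, it applies to almost every $p\in\mathcal M$ and almost every sample from $p$.

**Theorem 4.3.** *Fix a regular pair and consider either sampler. Suppose that the initial law of $X$ is at most $M\pi_n$, with $M$ independent of $n$, and that the law of $Z_n(0)$ converges weakly to $\nu_0$. Then*

$$
Z_n(\lfloor a_n\,\cdot\,\rfloor)\Rightarrow S(\cdot)\qquad\text{in }D_{\mathcal P(E)}[0,\infty),
$$

*where $S$ is the constrained neutral diffusion with initial law $\nu_0\le M\Pi_p$. The limit has continuous paths in $\mathcal I_p$.*

*Proof.* For uniformly bounded $f_n$ on $E^n$ and bounded $F$ on $\mathcal I_p$, write $f_n\rightsquigarrow F$ if $\mathbb E_n|f_n(X)-F(W)|^2\to0$. By Proposition 2.5(b), this depends only on the $\Pi_p$-equivalence class of $F$. The relation respects sums and products. Moreover $F(Z_n)\rightsquigarrow F$ for continuous $F$.

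*Resolvents.* Let $f_n\rightsquigarrow F$ with $|f_n|\le1$, and put

$$
u_n=\big(I+a_n(I-K_n)\big)^{-1}f_n,\qquad U=(I-\mathbb A)^{-1}F .
$$

These functions are bounded by one. They minimize, respectively,

$$
\mathcal J_n(u)=\mathcal E_n(u)+\|u-f_n\|_2^2,\qquad\mathcal J(G)=\mathcal E(G)+\|G-F\|_2^2 .
$$

Since $\mathcal E_n(u_n)\le\mathcal J_n(0)\le1$, Lemma 4.2 applies. With Proposition 2.5(b), it gives

$$
\mathcal J(U)\le\mathcal J(G_n)\le\mathcal J_n(u_n)+o(1).
$$

For $G\in\mathcal C_0$, Lemma 4.1 gives $g_n\rightsquigarrow G$ with $\limsup\mathcal J_n(g_n)\le\mathcal J(G)$. As $\mathcal J_n$ is quadratic,

$$
\|g_n-u_n\|_2^2\le\mathcal J_n(g_n)-\mathcal J_n(u_n)\le\mathcal J(G)-\mathcal J(U)+o(1).
$$

By Lemma 3.2 we may let $G\to U$ in $D(\mathcal E)$. Hence $u_n\rightsquigarrow U$.

*Semigroups.* By iteration, the same conclusion holds for polynomials in the resolvents. Let $j_n/a_n\to t>0$. Then $(1-x/a_n)^{j_n}-e^{-tx}\to0$ uniformly on $[0,a_n]$. Also $e^{-tx}$ is a uniform limit on $[0,\infty)$ of polynomials in $1/(1+x)$. The spectral theorem therefore gives

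$$
K_n^{j_n}f_n\rightsquigarrow e^{t\mathbb A}F.\tag{4.7}
$$

*Finite-dimensional distributions.* Take continuous $F_1,\dots,F_m$ and times $0\le t_1<\dots<t_m$. Let $v_n(x)$ be the expectation of $\prod_iF_i(Z_n(\lfloor a_nt_i\rfloor))$ for the chain started at $x$. Let $v(\mu)$ be the corresponding expectation for $S$. Repeated use of (4.7) shows that $v_n\rightsquigarrow v$. For every continuous $v'$, the assumption on the initial laws gives

$$
\limsup_n\big|\mathbb E\,v_n(X(0))-\nu_0(v)\big|\le2M\,\|v-v'\|_{L^1(\Pi_p)} .
$$

The right side can be made arbitrarily small.

*Tightness.* The law of the path is at most $M$ times its stationary law, so we may assume stationarity. For $g\in C(E)$, the one-step increment of $Z_n(g)$ has $L^4$ norm $O(a_n^{-1/2})$. For the Pólya urn sampler, it is bounded by $2\|g\|_\infty/n$. For the conditional sampler it is, given the intermediate $P$, the difference of two independent copies of an average of $n$ independent bounded variables. By (A5),

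$$
\mathbb E\,|Z_n(j)(g)-Z_n(i)(g)|^4\le c\,\Big(\frac{j-i}{a_n}\Big)^2.\tag{4.8}
$$

Kolmogorov's criterion shows that these real processes are tight, with continuous limits. Since $\mathcal P(E)$ is compact, it suffices to apply this to a countable dense set of functions $g$. $\square$

The theorem also holds for the random measures used in [12], namely draws $Q_n(j)$ from the Dirichlet process with parameter $\alpha+nZ_n(j)$. For a Borel set $A$, the Beta variable $Q_n(j)(A)$ has conditional mean $Z_n(j)(A)+O(1/n)$ and sixth central moment $O(n^{-3})$. A union bound over $O(n^2)$ steps, followed by approximation of $g$ by step functions, shows that $Q_n(g)-Z_n(g)\to0$ in probability, uniformly on bounded intervals of rescaled time.

Two features of the limit are worth noting. Given the identified set, (1.3) depends on the kernel only through the linear span of $k_1,\dots,k_d$. Also, integrating out $P$, which turns the conditional sampler into (1.2), leaves the limiting speed per coordinate update unchanged.

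## 5. Time to equilibrium

We first prove a uniform form of ergodicity for the limit.

**Proposition 5.1.** *If $F_j\in D(\mathcal E)$, $|F_j|\le1$ and $\mathcal E(F_j)\to0$, then $\operatorname{Var}_{\Pi_p}(F_j)\to0$. In particular, the constrained neutral diffusion is ergodic under $\Pi_p$.*

*Proof.* Take the partition of Lemma 2.2(a) for the points $p$ and $p_0$. Under $\mathscr D$ we have $\mu=\sum_ix_i\mu_i$, where $x$ is a Dirichlet vector, $\mu_i$ is a Dirichlet process with parameter $\alpha|_{A_i}$, and all are independent. For small $a>0$ let $\Omega_a=\{\min_ix_i\ge a\}$ and $\mathscr D_a=\mathscr D(\cdot\mid\Omega_a)$.

By (2.1), whenever all $\mu(\bar A_i)\ge a$, the measure $T_p\mu=\mu^\lambda$ exists, $|\lambda|\le b^{-1}\log(1/a)$, and $N(\mu)$ is bounded by a constant depending on $a$. Since $N(\mu^\lambda)=N(\mu)/J_\lambda(\mu)$ and $s\le1$, the weight $w(T_p\mu)$ is bounded below on $\Omega_a$. By (2.3),

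$$
\mathscr D_a\circ T_p^{-1}\le c_a\Pi_p.\tag{5.1}
$$

Let $F\in\mathcal C$ and $G=F\circ T_p$. Under $\mathscr D_a$, the vector $x$ and the $\mu_i$ are still independent. The law of $x$ has a density bounded above and below on a simplex, so it satisfies a Euclidean Poincaré inequality. The squared gradient of $G$ in $x$ is at most

$$
\sum_i\big(\mu_i(\nabla G)-\mu(\nabla G)\big)^2\le\Gamma(G)/a .
$$

The gradient of $G$ in $\mu_i$ is $x_i\nabla G$, and $\sum_ix_i^2\operatorname{Var}_{\mu_i}(\nabla G)\le\Gamma(G)$. Apply (A2), then (A4) on each $\bar A_i$, and finally (3.1) and (5.1). This gives

$$
\operatorname{Var}_{\mathscr D_a}(F\circ T_p)\le c_a'\int\Gamma(G)\,d\mathscr D_a\le c_a''\,\mathcal E(F).
$$

By (5.1), the inequality between the outer terms extends to $D(\mathcal E)$.

Since $\mathscr D(\Omega_a)\to1$ as $a\to0$, we conclude that $F_j(T_p\mu)-F_j(T_p\mu')\to0$ in $\mathscr D\otimes\mathscr D$-probability. The result follows because $\Pi_p\ll\mathscr D\circ T_p^{-1}$. $\square$

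For lower bounds we need observables that remain random in the limit. Let $\kappa(\mu)=\sum_x\mu(\{x\})^2$ denote the homozygosity.

**Lemma 5.2.** *If $g\in C(E)$ is not in the span of $k_1,\dots,k_d$, then the law of $\mu(g)$ under $\Pi_p$ has no atoms. If $P_0$ is nonatomic, the same holds for $\kappa(\mu)$.*

*Proof.* Let $\Phi$ be either functional. Put $\Phi'(\nu)=g$ in the first case and $\Phi'(\nu)(x)=2\nu(\{x\})$ in the second. For $h\in C(E)$ and $\nu_t=T_p(\mu^{th})$,

$$
\frac d{dt}\Phi(\nu_t)=\nu_t\big(\Phi'(\nu_t)R_{\nu_t}h\big).
$$

For fixed $c$, only countably many $t$ have $\Phi(\nu_t)=c$ and nonzero derivative. Fubini's theorem, Lemma 2.1 and (2.3) then show that

$$
\Pi_p\big\{\nu:\ \Phi(\nu)=c,\ \nu(\Phi'(\nu)R_\nu h)\ne0\big\}=0 .
$$

Let $h$ range over a countable dense set. Almost surely on $\{\Phi=c\}$, the function $\Phi'(\nu)$ agrees $\nu$-almost everywhere with a linear combination of the $k_y$.

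In the first case this is impossible, since $\nu$ has full support. In the second case $E$ has no isolated points, so each atom of $\nu$ is a limit of distinct atoms, whose masses tend to zero. The masses therefore cannot be the values of a continuous function. $\square$

For a chain with target law $\pi$, let $\tau_n(M,\varepsilon)$ be the least number of steps after which every initial law bounded by $M\pi$ is within $\varepsilon$ of $\pi$ in total variation.

When $P_0$ is nonatomic, we also consider the *collapsed sampler* of MacEachern [22], which is Algorithm 3 in Neal [25]. Its state is the partition of $\{1,\dots,n\}$ given by the ties in $X$. At each step a uniformly chosen index is reassigned according to the posterior, given the partition of the other indices.

**Theorem 5.3.** *Fix a regular pair, $M\ge2$ and $0<\varepsilon<1/2$. Suppose that the mixing measure is not identifiable, that is, $k_1,\dots,k_d$ do not span $C(E)$. Then there are constants $0<c<c'<\infty$ such that, for all large $n$,*

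$$
c\,a_n\le\tau_n(M,\varepsilon)\le c'a_n
$$

*for the Pólya urn sampler and for the conditional sampler. If $P_0$ is nonatomic, the same holds for the collapsed sampler, with $a_n=n^2/2$.*

*Proof.* We claim that for every $\delta>0$ there is $B<\infty$ such that, for all large $n$,

$$
\operatorname{Var}_{\pi_n}(u)\le B\,\mathcal E_n(u)+\delta\qquad\text{whenever }|u|\le1.\tag{5.2}
$$

Otherwise, along a subsequence, there are $|u_n|\le1$ with $\mathcal E_n(u_n)\to0$ and variance at least $\delta$. Lemma 4.2 and Proposition 2.5(b) then give $|G_n|\le1$ with $\mathcal E(G_n)\to0$ and $\liminf\operatorname{Var}_{\Pi_p}(G_n)\ge\delta$. This contradicts Proposition 5.1.

Let the initial density be $Mu$, with $0\le u\le1$. The spectrum of $K_n$ lies in $[0,1]$, so $\mathcal E_n(K_n^ju)\le a_n/(2j)$. By (5.2), the total variation distance after $j$ steps is at most

$$
\frac M2\Big(\frac{Ba_n}{2j}+\delta\Big)^{1/2}.
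$$

Choosing $\delta$ small and then $j$ a large multiple of $a_n$ proves the upper bound.

The collapsed sampler is also an average of orthogonal projections. It conditions on less than $X_{-i}$, so on functions of the partition its form dominates that of the Pólya urn sampler. Thus (5.2), and with it the upper bound, holds for this sampler too.

For the lower bound take $\Phi_n=Z_n(g)$, with $g$ as in Lemma 5.2. For the collapsed sampler take instead $\Phi_n=\kappa(Z_n)$, which is a function of the partition and changes by at most $2/n$ in one step. Given $P$, this variable has mean $\kappa(\bar P)+O(1/n)$, with $\bar P$ as in the proof of Proposition 2.5. By (A2), its conditional variance is $O(1/n)$. Since $\|\bar P-W\|_{TV}\to0$, we get $\kappa(Z_n)-\kappa(W)\to0$ in probability.

In each case, then, $\Phi_n$ converges in law under the target to a variable $\Phi$ without atoms, and by (A5) its increments satisfy (4.8). Choose $x$ and $\eta>0$ with

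$$
\tfrac12<\Pr(\Phi>x)\le\Pr(\Phi>x-\eta)<1-\varepsilon .
$$

Start from the target conditioned on $\{\Phi_n>x\}$. For large $n$ this law has density at most $2$. After $j\le ca_n$ steps, the event $\{\Phi_n>x-\eta\}$ still has probability at least $1-O(c^2/\eta^4)$. For small $c$, the total variation distance therefore exceeds $\varepsilon$. $\square$

The non-identifiability assumption holds whenever $E$ has more than $d$ points. In particular, Theorem 5.3 covers binomial mixtures and latent class models with a nonatomic base measure.

## Appendix: Background on approximation and variance inequalities

**(A1)** Every $C^1$ function $F$ on $\mathcal P(E)$ is a uniform limit of elements of $\mathcal C$ whose centred gradients also converge uniformly. To see this, put $F_m(\mu)=\int F(m^{-1}\sum_i\delta_{x_i})\,d\mu^m$. With $\xi_i$ i.i.d. from $\mu$ and $\sigma=m^{-1}\sum_{i<m}\delta_{\xi_i}$,

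$$
\nabla F_m(\mu,x)-\nabla F_m(\mu,x')=m\,\mathbb E\big[F(\sigma+\delta_x/m)-F(\sigma+\delta_{x'}/m)\big].
$$

This tends uniformly to $\nabla F(\mu,x)-\nabla F(\mu,x')$, and $F_m\to F$ uniformly. It remains to approximate the integrand of $F_m$ by the Stone–Weierstrass theorem.

**(A2)** The Efron–Stein inequality (Steele [30]) states that for independent $\xi_1,\dots,\xi_m$ and square integrable $u$,

$$
\operatorname{Var}u(\xi)\le\sum_i\mathbb E\operatorname{Var}(u(\xi)\mid\xi_{-i}).
$$

**(A3)** Let $\gamma$ have density proportional to $e^{-\psi}$ on a convex set, with $\nabla^2\psi\ge cI$ and $c>0$. Then $\operatorname{Var}_\gamma(u)\le c^{-1}\int|\nabla u|^2d\gamma$ for $C^1$ functions $u$ (Brascamp and Lieb [6]).

**(A4)** For a Dirichlet process whose parameter has total mass $\theta$,

$$
\operatorname{Var}(F)\le\theta^{-1}\,\mathbb E\,\Gamma(F),\qquad F\in\mathcal C
$$

(Stannat [29]). By (A1), this extends to $C^1$ functions.

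**(A5)** If $(\xi_j)$ is a stationary reversible Markov chain and $u$ is bounded, then

$$
\|u(\xi_j)-u(\xi_0)\|_4\le c\sqrt j\,\|u(\xi_1)-u(\xi_0)\|_4
$$

for a universal constant $c$. This follows from the decomposition of Lyons and Zheng [21]. Let $K$ be the transition operator, $\Delta=Ku-u$, and

$$
M=u(\xi_j)-u(\xi_0)-\sum_{i=0}^{j-1}\Delta(\xi_i),\qquad
M'=u(\xi_0)-u(\xi_j)-\sum_{i=1}^{j}\Delta(\xi_i).
$$

These are sums of $j$ martingale differences, forward and backward in time respectively. Each difference has $L^4$ norm at most $2\|u(\xi_1)-u(\xi_0)\|_4$. Since

$$
2\big(u(\xi_j)-u(\xi_0)\big)=M-M'+\Delta(\xi_0)-\Delta(\xi_j),
$$

Burkholder's inequality gives the claim.
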